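# The Saddle Hierarchy of Dense Associative Memory with Limited Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Thériault and Tantari showed that duplicating hidden units maps the fixed points of a dense associative memory (DAM) to fixed points of wider DAMs. In their teacher-student setting, this requires infinitely many examples per dimension. We ask how far up this hierarchy a Bayesian student goes with $M$ examples in dimension $N$, and what its remaining units do. The teacher has a fixed number $P^*$ of memories and an inverse temperature $\beta^*\propto N$.

For $M\sim\alpha N$, a fixed student inverse temperature $\beta$ and one label per teacher memory, we prove that the total squared overlap of the student with the span of the teacher is at most $P^*+2\alpha$ at every local maximum of the free entropy, whatever the width.

For unlabeled data and a student made only of equally weighted memories, we then determine the posterior as $\beta$ and $N$ diverge. If $\beta\le\beta^*$ and $N\lesssim M\lesssim N\log\beta$, a student with enough units keeps $k$ copies of a teacher memory that has $n$ examples, where $k$ maximizes $2n\log k-kN\log\beta$ to leading order. The other units receive a negligible number of examples each. This holds up to a sharp critical width, exponential in $\beta$. At fixed width and $M\sim\alpha N$, spare units start to memorize at an explicit inverse temperature above $2\beta^*$, and each then stores a group of examples whose size we compute.

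## 1 Introduction

A wide neural network contains the solutions of narrower ones. If a hidden unit is replaced by two copies that share its outgoing weight, a stationary point of the loss stays stationary [1, 2], and network-growing algorithms make progress by escaping from such points [3]. In mixture models, the copies separate along the principal axis of their cluster once the temperature is low enough [4]. Dense associative memories (DAMs) [5] learn through a sequence of similar bifurcations [6].

Thériault and Tantari [7] (see also [8]) studied this structure in a DAM whose visible distribution is a von Mises-Fisher (vMF) mixture. With the replica method, they derived saddle-point equations for a student that samples its posterior. They showed that duplicated fixed points are fixed points of wider students, and that they are unstable at low temperature when the duplicated unit covers several patterns. This is their *saddle-point hierarchy*.

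Their equations are written for any load $M/N$, but the hierarchy needs infinite load. At finite load, each copy receives half of the examples, so its overlap with the teacher shrinks. It is therefore natural to ask which levels of the hierarchy survive, which one the posterior selects, and what happens to the units that are left over. We find that a spare unit can copy a teacher memory, remain untrained, or memorize a few examples, and we locate transitions between these behaviors.

The closest earlier results concern overfitted mixtures. In fixed dimension, Rousseau and Mengersen [9] proved that a Dirichlet prior on the weights empties the extra components when its parameters are below half the dimension of a component. The algorithm of Figueiredo and Jain [10] deletes a component that has fewer examples than half its number of parameters. The same factor of one half appears below, although our weights are fixed and no unit can be deleted. With the sample size fixed and the dimension growing, Chandra, Canale and Dunson [11] gave conditions under which the posterior selects either one cluster or only singletons. We let the sample size, the dimension and the width grow together, and obtain nontrivial integer values for the number of copies and for the size of memorized groups. On the physics side, students wider than their teacher were studied with replicas for restricted Boltzmann machines in [12]. The passage from prototypes to memorization was studied in [13] by a signal-to-noise analysis of a network that stores all the examples.

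Section 2 recalls the model. Section 3.1 derives the saddle-point equations without replicas, and Section 3.2 bounds the height of the hierarchy at finite load. For unlabeled data, Section 3.3 identifies the level selected by the posterior, and Section 3.4 describes the onset of memorization. These last two sections include inverse temperatures of order $N$, which lie outside the calculation of [7]. The proofs are in the Appendices.

## 2 Model

### 2.1 A dense associative memory

The DAM of [7] has $P$ memories $w^\mu\in S^{N-1}$ and class weights $p^\gamma_y\ge0$, $0\le\gamma\le P$, with prescribed marginals $p_{\mathbf h}(\gamma)$ and $p_{\mathbf q}(y)$. It gives a point $x\in S^{N-1}$ with label $y$ the density

$$
\mathrm P_\beta(x,y\mid w,p)=\sum_{\mu=1}^P p^\mu_y\,\frac{e^{\beta w^\mu\cdot x}}{\Omega_N(\beta)}+\frac{p^0_y}{\Omega_N(0)},
\qquad \Omega_N(\beta)=\int_{S^{N-1}}e^{\beta x_1}dx .
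$$

We call the DAM *plain* if there is one class, $p_{\mathbf h}(0)=0$ and $p_{\mathbf h}(\mu)=1/P$. We will use the functions

$$
\Lambda(h)=\log\frac{\Omega_N(h)}{\Omega_N(0)},\qquad
\varsigma(x)=\frac{x}{1+\sqrt{1+x^2}},\qquad
\psi(b)=\max_{0\le m<1}\Big\{bm+\tfrac12\log(1-m^2)\Big\}.
$$

The last maximum is attained at $m=\psi'(b)=\varsigma(2b)$, which solves $b=m/(1-m^2)$.

### 2.2 Teacher-student setting

The teacher memories $\xi_1,\dots,\xi_{P^*}$ are distinct unit vectors that span $\mathbb R^d\subset\mathbb R^N$ and do not depend on $N$. The teacher has inverse temperature $\beta^*=\upsilon N$, with $\upsilon>0$ fixed.

Example $i\in\{1,\dots,M\}$ has a cluster index $j(i)$ and a label $y_i$, on which we condition. The points $x_i$ are independent, with densities proportional to $e^{\beta^*\xi_{j(i)}\cdot x}$. Cluster $j$ has $n_j$ examples, and $n_j/M\to\pi_j>0$. A typical example has overlap

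$$r=\varsigma(2\upsilon)$$

with its teacher memory.

The student puts uniform priors on its memories and class weights and samples the posterior. An event holds *with high probability* if its probability, over both the data and the posterior, tends to one as $N\to\infty$.

## 3 Theoretical results

### 3.1 Saddle-point equations

In this section and the next, $P$ and $\beta$ are fixed and $M/N\to\alpha\in(0,\infty)$. Let $T$ be the number of pairs $(j,y)$ that occur in the data, so that $T=P^*$ when each teacher memory has one label. We assume that each such pair has $(\alpha_{jy}+o(1))N$ examples, with $\alpha_{jy}>0$ and $p_{\mathbf q}(y)>0$.

Let $u^\mu$ be the projection of $w^\mu$ on $\mathbb R^d$, set $\beta_{\rm eff}=r\beta$, and define the free entropy

$$
\Phi(u,p)=\sum_{j,y}\alpha_{jy}\log\Big(p^0_y+\sum_\mu p^\mu_y\,e^{\beta_{\rm eff}u^\mu\cdot\xi_j}\Big)+\frac12\sum_\mu\log\big(1-|u^\mu|^2\big).
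\tag{1}
$$

**Proposition 1.** *With high probability, the posterior density of $(u,p)$ is proportional to $e^{N\Phi(u,p)+o(N)}\prod_\mu(1-|u^\mu|^2)^{-1-d/2}$, with an error uniform in $(u,p)$.*

The local maxima of $\Phi$ are thus the stable and metastable states of the student. Let $\sigma^\mu_{jy}$ be the share of unit $\mu$ in the argument of the first logarithm in (1). Then $u$ is stationary when

$$
\frac{u^\mu}{1-|u^\mu|^2}=\beta_{\rm eff}\sum_{j,y}\alpha_{jy}\,\sigma^\mu_{jy}\,\xi_j .
\tag{2}
$$

Solving for $|u^\mu|$ produces the function $\varsigma$ and gives the saddle-point equations of [7] for the overlaps.

### 3.2 Height of the hierarchy

Define the squared overlap and the load of a unit by

$$q_\mu=|u^\mu|^2,\qquad \nu_\mu=\sum_{j,y}\alpha_{jy}\sigma^\mu_{jy}.$$

The unit explains about $\nu_\mu N$ examples. We call it *starved* if $\nu_\mu<q_\mu/(1+q_\mu)$. When $q_\mu$ is close to one, this means that it has fewer than about $N/2$ examples.

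**Theorem 1.** *Let $u$ solve (2), for any width, inverse temperature and class weights $p$.*

*(a) If two starved units have the same $u^\mu$ and the same class weights, then $u$ is not a local maximum of $\Phi(\cdot,p)$.*

*(b) If $J$ units are starved, the Hessian of $\Phi(\cdot,p)$ has at least $J-T$ positive eigenvalues.*

*(c) At every local maximum, $\sum_\mu|u^\mu|^2\le T+2\alpha$.*

At infinite load, every trained unit has $q_\mu=1$, and duplication increases the sum in (c) without limit. At finite load, no width can push it beyond $T+2\alpha$ in a stable state.

The instability differs from those of [4, 7], which rotate two copies away from each other. Here one copy lengthens, attracts more examples and lengthens further, while the other shrinks. It occurs even for a unit that covers a single teacher memory, a case that is stable at infinite load.

The constant $N/2$ is sharp. Write $\alpha_j=\alpha\pi_j$.

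**Theorem 2.** *Consider a plain student and positive integers $k_j$ with $\sum_jk_j\le P$.*

*(a) Suppose that, for each $j$, either $k_j=1$ or $k_j<2\alpha_j$. Then, for all large $\beta$, $\Phi$ has a nondegenerate local maximum with $k_j$ identical units for each $j$. As $\beta\to\infty$, these units tend to $\xi_j$ and all other $u^\mu$ tend to zero.*

*(b) If $k_j>\max(1,2\alpha_j)$ for some $j$, no such family of local maxima exists.*

Giving almost all the examples to one cluster shows that the bound of Theorem 1(c) cannot be lowered by more than 2. Theorem 2 also shows that all levels below the ceiling coexist as stable states of one wide student. We now determine which of them carries the posterior.

### 3.3 Level selected by the posterior

From now on the student is plain, and its width $P\ge P^*$ is constant or tends to infinity. We assume that

$$
\beta\to\infty,\qquad \frac\beta N\to b\in[0,\infty),\qquad \liminf\frac MN>0,\qquad \frac{M}{N\log\beta}\to\lambda\in[0,\infty).
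\tag{3}
$$

Finite load has $\lambda=0$, and the matched temperature $\beta=\beta^*$ has $b=\upsilon$. Below, we only use that the overlaps between teacher memories stay bounded away from one, so uniformly random teachers are covered as well.

Let $a_i\in\{1,\dots,P\}$ be the hidden state of the student on example $i$. Unit $\mu$ *owns* the group of examples $A_\mu=\{i:a_i=\mu\}$. Write $S_A=\sum_{i\in A}x_i$. Integrating out the memories gives the posterior of the assignment $\mathbf a=(a_i)$:

$$
\mathrm P(\mathbf a\mid\text{data})\propto\prod_\mu e^{\Lambda(\beta|S_{A_\mu}|)}.
\tag{4}
$$

Given $\mathbf a$, the memories are independent, with densities proportional to $e^{\beta w^\mu\cdot S_{A_\mu}}$. We call unit $\mu$ a *copy* of $\xi_j$ if the conditional mean of $|w^\mu-\xi_j|^2$ is at most $C/\beta$, for a constant $C$ independent of $N$.

On a typical example, a perfect copy beats an untrained unit by the log-likelihood ratio

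$$D=\beta r-\Lambda(\beta).$$

The limit of $D/\beta$ is positive exactly when $b<b_c$, where $b_c$ is the positive root of $\psi(b)=rb$. We show in Appendix C that $b_c>2\upsilon$.

**Theorem 3.** *Consider a plain student satisfying (3) with $b<b_c$, and fix $\kappa,\varepsilon>0$.*

*(a) Suppose that $\log P\le D-\varepsilon\beta$, and that $\lambda=0$ or $b\le\upsilon$. With high probability, every unit that owns more than $\kappa N/\beta$ examples is a copy of a teacher memory, and the numbers $k_j$ of these copies maximize*

$$
F(k)=\sum_j\Big(\lambda\pi_j\log k_j-\frac{k_j}2\Big)
\tag{5}
$$

*over positive integers with $\sum_jk_j\le P$.*

*(b) Suppose that $\log P\ge D+\varepsilon\beta$. With high probability, no unit owns more than $\max(1,\kappa N/\beta)$ examples.*

In case (a), the remaining units are untrained in the following sense. Their conditional densities are at most $e^{\kappa N}$ times the prior, and $\kappa$ is arbitrary. Hence all their overlaps with the teacher vanish when $\log P=o(N)$. If $b>0$, we may take $\kappa<b$, and then they own no examples at all.

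Formula (5) balances two effects. Having $k$ copies multiplies the likelihood of each example in the cluster by $k$, while each copy pays an Occam factor $\beta^{-N/2}$ of the kind familiar from model selection [14]. Once the student is wide enough to hold the maximizer, the width drops out. The number of copies of $\xi_j$ then jumps from $k$ to $k+1$ at

$$
n_j\sim\frac{N\log\beta}{2\log(1+1/k)} .
$$

The first duplicate thus needs $\frac12N\log_2\beta$ examples of its cluster. At finite load, the student trains exactly $P^*$ units, although it does not know $P^*$ and cannot lower the weight of any unit.

Part (b) shows that the range of widths in (a) is optimal on the exponential scale. At $\beta=\beta^*$, the critical width is $(1-r^2)^{-N/2}e^{o(N)}$.

### 3.4 Memorization by spare units

The student of [7] takes $\beta\ll N$ as a precaution against overfitting. By Theorem 3, at finite load and fixed width, spare units stay untrained for all $b<b_c$, which is more than twice as cold as the teacher. To describe colder students, define

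$$
g(s)=\psi\Big(b\sqrt{r^2s^2+(1-r^2)s}\Big)-brs,\qquad
\hat s=\frac{1-r^2}{4r^2}\,\max\Big(\frac b\upsilon-2,\,0\Big).
$$

**Theorem 4.** *Consider a plain student of fixed width $P>P^*$, with $M/N\to\alpha\in(0,\infty)$ and $\beta/N\to b\in(0,\infty)$. With high probability, each teacher memory has exactly one copy. Each of the other $P-P^*$ units owns a group drawn from a single cluster, whose size maximizes $g$ over $\{0,1,2,\dots\}$.*

*This size is $\lfloor\hat s\rfloor$ or $\lceil\hat s\rceil$. It is zero for $b<b_c$ and positive for $b>b_c$.*

As the student cools, its spare units therefore store single examples, then noisy averages of two examples, then of three, and so on through every integer. The group size depends neither on the load nor on the width.

## 4 Conclusion

With limited data, the saddle hierarchy has two scales. At large $\beta$, a duplicate in a plain student is locally stable once it receives more than $N/2$ examples. In the range covered by Theorem 3, the posterior selects it only once it receives of order $N\log\beta$ examples. Units that the posterior does not use as copies remain untrained until the student becomes too wide or too cold.

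These results concern the posterior rather than gradient descent, and the teacher has a fixed number of memories. Labels and the uniform component are covered by Proposition 1 and Theorem 1 only. We have not determined the level when $b>\upsilon$ and $\lambda>0$. There we expect the copies to separate along noise directions, which would change the term $\log k$ in (5).

## Appendix A. Estimates for the vMF distribution

Throughout, $c$ and $C$ are positive constants independent of $N$, and inequalities are meant for large $N$.

**Normalization.** On $[0,\infty)$, $\Lambda$ is convex, increasing and 1-Lipschitz, with $\Lambda(0)=0$ and $\Lambda'=I_{N/2}/I_{N/2-1}$. Amos [15] proved that, for $n\ge0$ and $h>0$,

$$
\frac{h}{n+1+\sqrt{h^2+(n+1)^2}}\le\frac{I_{n+1}(h)}{I_n(h)}\le\frac h{n+\sqrt{h^2+n^2}} .
$$

Thus $\varsigma(2h/N)\le\Lambda'(h)\le\varsigma(2h/(N-2))$. Since $1-1/x\le\varsigma(x)\le x/2$,

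$$
1-\frac N{2h}\le\Lambda'(h)\le\frac h{N-2},\qquad \Lambda(h)\le\frac{h^2}{2(N-2)} .
\tag{A1}
$$

Integration also gives $N\psi(h/N)\le\Lambda(h)\le(N-2)\psi(h/(N-2))$. Moreover, $\psi(x)=x-\frac12\log(1+x)+O(1)$ uniformly in $x\ge0$. Hence

$$
\begin{aligned}
\Lambda(h)&=h-\tfrac N2\log(1+h/N)+O(N)&&\text{for }h\le N^3,\\
\Lambda(h)&=N\psi(h/N)+o(N)&&\text{for }h=O(N).
\end{aligned}
\tag{A2}
$$

**The data.** In all our regimes, $cN\le M\le N^2$. Write $x_i=t_i\xi_{j(i)}+z_i$ with $z_i\perp\xi_{j(i)}$. The density of $t_i$ is proportional to $e^{\upsilon Nt}(1-t^2)^{(N-3)/2}$, which concentrates exponentially at $r$. Given $\mathbf t=(t_i)$, the $z_i$ are independent and uniform on spheres of radii $(1-t_i^2)^{1/2}$. By a union bound, there is a deterministic $\epsilon_N\to0$ such that, with high probability,

$$
|t_i-r|,\ \ |z_i\cdot\xi_j|,\ \ |z_i\cdot z_{i'}|\ \le\ \epsilon_N\qquad\text{for all } j \text{ and all } i\ne i'.
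\tag{A3}
$$

For a group $A$ of size $s\ge1$, define

$$
\tau_A=\sum_{i\in A}t_i,\qquad Z_A=\sum_{i\in A}z_i,\qquad X_A=\frac{|Z_A|^2}{2s\rho^2},\qquad \ell_s=\log\frac{eM}s,
$$

where $\rho^2=(1-(r-\epsilon_N)^2)/(N-3)$. Set $X_\emptyset=0$. The function $s\ell_s$ increases on $(0,M]$, and $\binom Ms\le e^{s\ell_s}$.

Fix $\mathbf t$ satisfying (A3). By (A1) in dimension $N-1$, we have $\mathbb E[e^{v\cdot Z_A}\mid\mathbf t]\le e^{s\rho^2|v|^2/2}$ for all $v$. Averaging over a centered Gaussian $v$ with covariance $\theta I/(s\rho^2)$ gives

$$
\mathbb E[e^{\theta X_A}\mid\mathbf t]\le(1-\theta)^{-N/2},\qquad0\le\theta<1.
\tag{A4}
$$

With $\theta=1/2$, the event $X_A>N+6s\ell_s$ has probability at most $e^{-3s\ell_s}$. So, with high probability, all groups satisfy

$$
X_A\le N+6s\ell_s,\qquad\text{and hence}\qquad|Z_A|\le C\sqrt s+Cs\sqrt{\ell_s/N}.
\tag{A5}
$$

We work on (A3) and (A5) from now on.

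The *majority cluster* of $A$ is the one with the most examples in $A$, with ties broken by index. Let $\iota_A$ count the examples of $A$ outside it, and call $A$ *pure* if $\iota_A=0$. Within a cluster, $x_i\cdot x_{i'}=t_it_{i'}+z_i\cdot z_{i'}$. Across clusters, (A3) gives $x_i\cdot x_{i'}\le t_it_{i'}+z_i\cdot z_{i'}-c$. There are at least $s\iota_A$ ordered pairs of the second kind, so

$$
|S_A|^2\le\tau_A^2+|Z_A|^2-cs\iota_A,
\tag{A6}
$$

with equality for pure groups.

## Appendix B. The free entropy and its local maxima

**Proof of Proposition 1.** Up to a constant, example $i$ has log-likelihood

$$\log\Big(p^0_{y_i}+\sum_\mu p^\mu_{y_i}e^{\beta w^\mu\cdot x_i-\Lambda(\beta)}\Big).$$

Dropping $\Lambda(\beta)=O(1/N)$ and replacing $x_i$ by $r\xi_{j(i)}$ changes it by at most $\Lambda(\beta)+\beta\epsilon_N+\beta\sum_\mu|w^\mu\cdot z_i|$. For any unit vector $w$, splitting the sum by sign gives

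$$\sum_i|w\cdot z_i|\le2\max_A|Z_A|=O(\sqrt N).$$

The logarithms in the first sum of (1) are bounded. So the log-likelihood is $N$ times that sum, up to a constant and a uniform $o(N)$. Finally, the prior density of $u^\mu$ is proportional to $(1-|u^\mu|^2)^{(N-d-2)/2}$. ∎

**Proof of Theorem 1.** Put $h^\mu_{jy}=\beta_{\rm eff}\,u^\mu\cdot\xi_j$. The inner product of (2) with $u^\mu$ reads

$$\sum_{j,y}\alpha_{jy}\sigma^\mu_{jy}h^\mu_{jy}=\frac{q_\mu}{1-q_\mu}.$$

A starved unit has $q_\mu>0$, and therefore $\nu_\mu>0$. For such a unit, the Cauchy-Schwarz inequality gives

$$
\sum_{j,y}\alpha_{jy}\sigma^\mu_{jy}(h^\mu_{jy})^2\ge\frac{q_\mu^2}{\nu_\mu(1-q_\mu)^2}.
\tag{B1}
$$

Take a vector $e\ne0$ supported on the starved units, and move along $u^\mu(t)=(1+te_\mu)u^\mu$. The second derivative of $\Phi$ at $t=0$ is

$$
\sum_{j,y}\alpha_{jy}\Big[\sum_\mu\sigma^\mu_{jy}(e_\mu h^\mu_{jy})^2-\Big(\sum_\mu\sigma^\mu_{jy}e_\mu h^\mu_{jy}\Big)^2\Big]-\sum_\mu e_\mu^2\,\frac{q_\mu(1+q_\mu)}{(1-q_\mu)^2}.
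$$

Impose the $T$ linear conditions $\sum_\mu\sigma^\mu_{jy}e_\mu h^\mu_{jy}=0$. By (B1), the second derivative is then at least

$$
\sum_{\mu\text{ starved}}e_\mu^2\,\frac{q_\mu}{(1-q_\mu)^2}\Big(\frac{q_\mu}{\nu_\mu}-1-q_\mu\Big)>0 .
$$

This proves (b). For (a), the vector with entries $1$ and $-1$ on the two identical units meets all the conditions.

For (c), part (b) leaves at most $T$ starved units, each with $q_\mu<1$. The others satisfy $q_\mu\le(1+q_\mu)\nu_\mu\le2\nu_\mu$, and $\sum_\mu\nu_\mu\le\alpha$. ∎

**Proof of Theorem 2.** (a) Choose disjoint sets $K_j$ of $k_j$ units. For $\mu\in K_j$, write

$$u^\mu=(1-\zeta_\mu/\beta_{\rm eff})\,\xi_j+v_\mu/\sqrt{\beta_{\rm eff}},\qquad v_\mu\perp\xi_j.$$

Restrict the other units to $|u^\mu|<1/2$. On compact sets of these coordinates, the units outside $K_j$ have an exponentially small share in cluster $j$. After subtracting a constant, $\Phi$ therefore converges locally in $C^2$, as $\beta\to\infty$, to

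$$
\sum_j\Big[\alpha_j\log\sum_{\mu\in K_j}e^{-\zeta_\mu}+\frac12\sum_{\mu\in K_j}\log(2\zeta_\mu-|v_\mu|^2)\Big]+\frac12\sum_{\text{other }\mu}\log(1-|u^\mu|^2).
$$

This function is stationary at $\zeta_\mu=k_j/(2\alpha_j)$, $v_\mu=0$, $u^\mu=0$. Its Hessian there is block diagonal, and negative definite in $v$ and $u$. The block of $(\zeta_\mu)_{\mu\in K_j}$ is

$$
\frac{\alpha_j}{k_j}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{k_j}\Big)-\frac{2\alpha_j^2}{k_j^2}\,I,
$$

which is negative definite if $k_j=1$ or $k_j<2\alpha_j$. For large $\beta$, $\Phi$ thus has a unique critical point nearby. It is a nondegenerate maximum and converges to the point above. By uniqueness, it is invariant under permutations of each $K_j$.

(b) Along such a family, each of the $k_j$ identical units has a share at most $1/k_j$ in cluster $j$. Its share in any other cluster tends to zero, because that cluster has a unit of its own. Hence $\limsup\nu_\mu\le\alpha_j/k_j<1/2$, while $q_\mu\to1$. Theorem 1(a) then excludes a local maximum. ∎

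## Appendix C. Weights of groups

**The function $g$.** Let $b>0$, $Q=r^2s^2+(1-r^2)s$ and $m=\varsigma(2b\sqrt Q)$. Then

$$g'=b\Big(\frac{mQ'}{2\sqrt Q}-r\Big),\qquad Q'^2=4r^2Q+(1-r^2)^2,\qquad b\sqrt Q=\frac m{1-m^2}.$$

Using $\upsilon=r/(1-r^2)$, we find that $g'(s)$ has the sign of $b^2(1-m^2)-4\upsilon^2$ for $s>0$. This quantity strictly decreases with $s$. If $b>2\upsilon$, it has a zero, at which $Q'=2r\sqrt Q/m=rb/(2\upsilon^2)$, that is, $s=\hat s$.

So $g$ strictly increases on $[0,\hat s]$ and strictly decreases afterwards. Since $g(0)=0$ and $g(1)=\psi(b)-rb$, it follows that $b_c>2\upsilon$ and that

$$
b<b_c\quad\Longrightarrow\quad g(s)\le g(1)<0\ \text{ for all }s\ge1.
\tag{C1}
$$

This also proves the last paragraph of Theorem 4.

**Basic bounds.** Assume (3) and put $\Gamma=N\log\beta$. Then $N=o(\Gamma)$, $M=O(\Gamma)$ and $\Gamma/M=O(\log\beta)$. Define

$$W(A)=\exp\big(\Lambda(\beta|S_A|)-\beta\tau_A\big),\qquad W(\emptyset)=1.$$

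By (4), an assignment has posterior probability $\mathcal Z^{-1}\prod_\mu W(A_\mu)$, where $\mathcal Z$ is the sum of these products. We call the product its *weight*.

Write $f=\beta s/N$. We have $|S_A|\le\tau_A+|Z_A|^2/(2\tau_A)$ by (A6), so (A2) and (A5) give

$$
\log W(A)\le-\tfrac N2\log(1+f)+CN+Cs\ell_s .
\tag{C2}
$$

Pure groups have $|S_A|\ge\tau_A$, so (A2) gives

$$
\log W(A)\ge-\Gamma/2-o(\Gamma)\qquad\text{for pure }A.
\tag{C3}
$$

If $b>0$ and $s$ is bounded, (A3) gives $|Z_A|^2=(1-r^2)s+o(1)$. By (A2) and (A6),

$$
\log W(A)=Ng(s)+o(N)\ \text{ if $A$ is pure},\qquad\log W(A)\le N(g(s)-c)\ \text{ otherwise}.
\tag{C4}
$$

If $b=0$, then for fixed $0<\kappa<H$,

$$
\log W(A)\le-\beta s(r-\kappa)\ \text{ if }f\le\kappa,\qquad\log W(A)\le-cN\ \text{ if }\kappa<f\le H.
\tag{C5}
$$

The first bound follows from (A1) and $|S_A|\le s$. In the second, $s\to\infty$, so $|Z_A|=o(s)$ and $\log W(A)\le N(\psi(rf)-rf+o(1))$.

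**Three sizes of group.** Given $\kappa,\delta>0$, call a nonempty group *small* if $s\le\kappa N/\beta$, *large* if $s>\delta M$, and *medium* otherwise.

**Lemma 1.** *Suppose that $\lambda=0$ or $b\le\upsilon$, and let $\theta=1-1/\log\beta$. There is $c_1>0$ such that, for each fixed $\delta$ and uniformly over large groups,*

$$\log W(A)\le-\Gamma/2+o(\Gamma)+\theta X_A-c_1\beta\iota_A.$$

*Proof.* Let $h=\beta|S_A|$ and $h_1=\beta(\tau_A^2+|Z_A|^2)^{1/2}\le2\beta s$. By (A6), $h_1-h\ge c\beta\iota_A$. Since $h_1/N\to\infty$, we have $\Lambda(h_1)\ge h_1/2$. Convexity then gives

$$\Lambda(h)\le\frac h{h_1}\Lambda(h_1)\le\Lambda(h_1)-\frac{h_1-h}2.$$

Bounding $\Lambda(h_1)$ as for (C2), we obtain

$$\log W(A)\le-\Gamma/2+O(N)+\frac{\beta s\rho^2}{\tau_A}X_A-c_1\beta\iota_A.$$

The coefficient of $X_A$ tends to $b/\upsilon$, and $0\le X_A\le CM$ by (A5). If $\lambda=0$, this term is $o(\Gamma)$. If $b\le\upsilon$, it is at most $\theta X_A+o(M)$. ∎

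**Lemma 2.** *Take $\kappa$ sufficiently small in the setting of Theorem 3(a), or sufficiently large in that of Theorem 4. There is $c_0>0$ such that the following hold for every $R\ge1$ and every $\delta$ small enough in terms of $R$, with $\omega=e^{-R\Gamma/M}$.*

*(i) Every medium group satisfies $P\,W(A)\le\omega^se^{-c_0N-Rs\ell_s}$.*

*(ii) The total weight of the ways to distribute a given set of $n$ examples among the units, using only small and medium groups, is at most $e^{CN}(2\omega)^n$.*

*Proof.* (i) Let $\chi(s)=s(\ell_s+\Gamma/M)$. We must show that $\log(PW(A))\le-c_0N-R\chi(s)$. The function $\chi$ increases, and

$$\chi(N/\sqrt\beta)=o(N),\qquad\chi(\delta M)\le C\delta\log(e/\delta)\,\Gamma.$$

Since $\log P=O(N)$, (C2) provides a constant $H\ge2$, independent of $R$, such that

$$\log(PW(A))\le-N-\tfrac N4\log f+C\chi(s)\qquad\text{for }f\ge H.$$

In this range, $\frac N4\log f\ge(R+C)\chi(s)$. Indeed, if $f\le\sqrt\beta$, then $\chi(s)=o(N)$. If $f>\sqrt\beta$, the left side is at least $\Gamma/8$, and it suffices to take $\delta$ small. This proves (i) for Theorem 4, with any $\kappa\ge H$.

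For Theorem 3(a), the range $\kappa<f<H$ remains. There $\chi(s)=o(N)$, so we only need $\log(PW(A))\le-cN$. If $b=0$, this follows from (C5) and $\log P=o(N)$. If $b>0$, then (C1) and (C4) give $\log W(A)\le-D+o(N)$, and we use $\log P\le D-\varepsilon\beta$.

(ii) There are $2^n$ ways to choose which examples go to medium groups. Say $n'$ do and $n''$ do not. By (i), the medium groups contribute at most

$$
\omega^{n'}\prod_{A\text{ medium}}\big(1+e^{-c_0N-s\ell_s}\big)\le\omega^{n'}\exp(Me^{-c_0N})\le2\omega^{n'}.
$$

It remains to bound the contribution of the small groups by $e^{CN}\omega^{n''}$.

- In Theorem 3(a) with $b>0$, take $\kappa<b$, so that there are no small groups.
- In Theorem 3(a) with $b=0$, take $\kappa<\varepsilon/2$. By (C5), the contribution is at most $(Pe^{-\beta(r-\kappa)})^{n''}\le e^{-\varepsilon\beta n''/2}\le\omega^{n''}$.
- In Theorem 4, the contribution vanishes unless $n''$ is bounded. It is then $e^{O(N)}$ by (C4), while $\omega^{n''}=e^{-O(\log N)}$. ∎

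## Appendix D. Counting the copies

We work in the setting of Lemma 2 and prove Theorem 3(a). It suffices to do so for small $\kappa$, because the copies that we find own a positive fraction of the examples.

**Step 1: the large groups.** Let $k$ be a constrained maximizer of (5). Reserve $k_j$ units for cluster $j$, and distribute its examples among them in all possible ways. By (C3),

$$
\log\mathcal Z\ge\Gamma\,(F(k)-o(1)).
\tag{D1}
$$

For any assignment, let $l_j$ count the large groups with majority cluster $j$. Put $L=\sum_jl_j\le1/\delta$, and let $I$ be the sum of $\iota_A$ over the large groups. Let $\mathcal Z_l$ be the total weight of the assignments with a given $l$, each multiplied by $e^{c_1\beta I/2}\ge1$.

To bound $\mathcal Z_l$, number the large groups from $1$ to $L$ and attach $l_j$ of the numbers to cluster $j$. Their units can be chosen in at most $P^L=e^{o(\Gamma)}$ ways. A map $\phi:\{1,\dots,M\}\to\{0,\dots,L\}$ records the large group of each example, with $0$ for none. Let $I(\phi)$ count the examples sent to a number attached to another cluster. Lemmas 1 and 2(ii) give

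$$
\mathcal Z_l\le e^{-L\Gamma/2+o(\Gamma)}\,Y_l,\qquad
Y_l=\sum_\phi(2\omega)^{|\phi^{-1}(0)|}\,e^{-c_1\beta I(\phi)/2}\prod_{\gamma=1}^Le^{\theta X_{\phi^{-1}(\gamma)}}.
$$

The variable $Y_l$ is defined for all data, so we may average it over the $z_i$ without restriction. Disjoint groups are independent given $\mathbf t$, and $(1-\theta)^{-N/2}=e^{o(\Gamma)}$. By (A4),

$$
\mathbb E[Y_l\mid\mathbf t]\le e^{o(\Gamma)}\prod_j\big(l_j+2\omega+Le^{-c_1\beta/2}\big)^{n_j}\le e^{o(\Gamma)}\prod_j(l_j+3\omega)^{n_j}.
$$

There are boundedly many $l$. By Markov's inequality, with high probability all of them satisfy

$$
\log\mathcal Z_l\le\sum_j\big[n_j\log(l_j+3\omega)-l_j\Gamma/2\big]+o(\Gamma).
\tag{D2}
$$

If $l_j\ge1$, then $n_j\log(l_j+3\omega)\le n_j\log l_j+3M\omega$, and $M\omega\le M^2/(R\Gamma)\le C\Gamma/R$. If $l_j=0$, then $n_j\log(3\omega)\le-(R\pi_j-C)\Gamma$. These constants $C$ do not depend on $R$ or $\delta$.

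Since $F$ tends to $-\infty$ at infinity, its maximum is separated from its other values by a positive gap. Compare (D1) with (D2) for a large $R$. For every sufficiently small $\delta$, with high probability,

$$
l\text{ is a constrained maximizer of }F\qquad\text{and}\qquad I\le4\Gamma/(c_1\beta).
\tag{D3}
$$

The bound on $I$ holds because the posterior mean of $e^{c_1\beta I/2}$ is at most $e^\Gamma$.

**Step 2: large groups give copies.** Let $B$ be a large group with majority cluster $j$ and $\iota_B\le4\Gamma/(c_1\beta)$. By (A5),

$$
\frac{|S_B-\tau_B\xi_j|}{\tau_B}\le\frac{2\iota_B+|Z_B|}{\tau_B}\le C\Big(\frac{\log\beta}\beta+\frac1{\sqrt N}\Big)\le\frac C{\sqrt\beta},
$$

where $C$ depends on $\delta$. The conditional mean of the corresponding memory is $v_B=\Lambda'(\beta|S_B|)\,S_B/|S_B|$, and $1-\Lambda'(\beta|S_B|)\le C/\beta$ by (A1). Hence

$$
1-v_B\cdot\xi_j\le C/\beta,\qquad|v_B-\xi_j|^2\le C/\beta.
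\tag{D4}
$$

The conditional mean of $|w-\xi_j|^2$ equals $2(1-v_B\cdot\xi_j)$, so the unit is a copy of $\xi_j$.

We also need the cost of modifying $B$. Let $B'$ arise from $B$ by adding a set $A'$ and removing a set $A''$, both contained in cluster $j$ and of size at most $s$. By Jensen's inequality,

$$
\frac{W(B')}{W(B)}=\mathbb E\big[e^{\beta(w-\xi_j)\cdot(S_{A'}-S_{A''})}\,\big|\,B\big]\ge e^{\beta(v_B-\xi_j)\cdot(S_{A'}-S_{A''})}.
$$

By (D4), $\beta|(v_B-\xi_j)\cdot S_{A'}|\le Cs+C\sqrt\beta\,|Z_{A'}|$, and likewise for $A''$. With (A5), this yields

$$
W(B')\ge W(B)\,e^{-C(\sqrt{Ns}+s\ell_s)}.
\tag{D5}
$$

**Step 3: no medium groups.** We use a Peierls-type argument. Comparing partitions through merges is also the method of [11].

Fix a value $\delta_1$ for which (D3) holds, and let $\mathcal G$ be the set of assignments that satisfy (D3) at $\delta_1$. In each of them, select by a fixed rule one large group $B_j$ for every cluster $j$.

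Suppose that some unit $\mu$ owns another group $A$, of size $s$. Empty it by moving each example of $A$ to the group $B_j$ of its cluster, and call the result $\mathbf a'$. By (D5),

$$
\text{weight}(\mathbf a)\le\text{weight}(\mathbf a')\,W(A)\,e^{c_0N/2+C_1s\ell_s},
$$

where $C_1$ depends on $\delta_1$ and $c_0$. The triple $(\mathbf a',\mu,A)$ determines $\mathbf a$.

Now apply Lemma 2(i) with $R\ge C_1+1$ and a sufficiently small $\delta_2<\delta_1$. The posterior probability that $\mathbf a\in\mathcal G$ has a group that is medium at $\delta_2$ is at most

$$
\sum_{A\text{ medium}}P\,W(A)\,e^{c_0N/2+C_1s\ell_s}\le Me^{-c_0N/2}\to0.
$$

Thus, with high probability, every nonempty group is small or has more than $\delta_2M$ examples. Applying (D3) and (D4) at $\delta_2$ proves Theorem 3(a). ∎

## Appendix E. Very wide students and cold students

**Proof of Theorem 3(b).** Put $y=Pe^{-D}\ge e^{\varepsilon\beta}$. Let $A$ have size $s>\max(1,\kappa N/\beta)$, so that $\ell_s=O(\log\beta)$. Uniformly in such $A$,

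$$
\log W(A)\le-D+o(\beta s).
\tag{E1}
$$

This follows from (C2) when $f$ exceeds a large constant. Otherwise it follows from (C1) and (C4) if $b>0$, and from (C5) if $b=0$.

Fix a unit $\mu$ and an assignment $\mathbf a'$ of the examples outside $A$ that leaves $\mu$ empty. Giving $A$ to $\mu$ multiplies the weight of $\mathbf a'$ by $W(A)$. We claim that summing over all extensions of $\mathbf a'$ multiplies it by at least $y^se^{-o(\beta s)}$.

If $b>0$, then $P$ is exponential in $N$. There are at least $(P-M)^s$ ways to give the examples of $A$ to distinct empty units. Each example then contributes $W(\{i\})=e^{-D+o(\beta)}$, which proves the claim.

If $b=0$, Jensen's inequality bounds the multiplier from below:

$$
\mathbb E\Big[\prod_{i\in A}\sum_{\gamma=1}^P e^{\beta(w^\gamma\cdot x_i-t_i)}\,\Big|\,\mathbf a'\Big]\ge P^se^{\beta\bar v\cdot S_A-\beta\tau_A},\qquad\bar v=\frac1P\sum_{\gamma=1}^P\mathbb E[w^\gamma\mid\mathbf a'].
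$$

By (A1), $|\bar v|\le\beta M/((N-2)P)\to0$. Since $D=\beta r+o(\beta)$, the claim follows again.

By the claim and (E1), the probability that some unit owns exactly $A$ is at most

$$P\,W(A)\,y^{-s}e^{o(\beta s)}\le y^{1-s}e^{o(\beta s)}.$$

There are $e^{o(\beta s)}$ such groups of each size $s$. The total probability is therefore at most $\sum_{s\ge2}e^{-\varepsilon\beta s/2+o(\beta s)}\to0$. ∎

**Proof of Theorem 4.** Here $\lambda=0$, so the only maximizer of $F$ is $(1,\dots,1)$. Appendix D applies with $\kappa$ large. With high probability, each cluster has one large group $B_j$, which satisfies (D4) and (D5), and all other groups have bounded size.

Let $s^*$ maximize $g$ over the nonnegative integers. Suppose that the group $A$ of a spare unit is impure, or that its size (possibly zero) does not maximize $g$. Move each example of $A$ to the large group of its cluster, and give the unit $s^*$ examples of cluster 1 taken from $B_1$.

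By (C4), the weight of the spare unit's group grows by a factor of at least $e^{cN}$. By (D5), the large groups lose at most a factor $e^{O(\sqrt N)}$. Only boundedly many examples have moved, so each resulting assignment has at most $N^{O(1)}$ preimages. The assignments under consideration thus have total probability at most $N^{O(1)}e^{-cN+O(\sqrt N)}\to0$. ∎
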